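# A SHORT PROOF OF THE EXPONENTIAL RATES IN CLASSIFICATION AND SELECTION

Claude

*Autonomous unpublished manuscript*

Liese and Miescke expressed the optimal error rate for classification into subsets through limits of Hellinger integrals. We prove their theorem by an application of Hölder's inequality followed by one differentiation. No change of measure, concentration estimate or large deviation theorem is used, and the assumptions are weaker than theirs. Their criteria for adaptive classification and for adaptive selection in exponential families are derived as consequences.

## 1. INTRODUCTION

When finitely many distributions are to be distinguished, the exponential rate of the smallest risk is determined by the pair that is hardest to separate. For i.i.d. observations this goes back to Chernoff [3], Krafft and Plachky [9] and Krafft and Puri [10]. Vajda [16] treated increasing sequences of σ-algebras. Liese and Miescke [11, Theorems 1 and 2] found the optimal rate for general sequences of experiments whose parameter set is divided into classes, and showed that maximum likelihood attains it. This is the main theorem of [11]. They went on to characterize the existence of adaptive rules in the sense of Rukhin [12] and Rukhin and Vajda [13], in particular for selecting the best population.

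The difficulty lies in bounding $B=\int\min(f,g)\,d\mu$ from below in terms of $H(s)=\int f^sg^{1-s}\,d\mu$. In [11] this step is stated without proof, with references to [9], [16] and a preprint. The standard proof uses the Gärtner–Ellis lower bound; see Dembo and Zeitouni [4, Section 2.3] and Hiai, Mosonyi and Ogawa [6, Theorem 3.1]. One tilts the distribution, proves that the log-likelihood ratio concentrates in a window under the new law, changes the measure back and shrinks the window. The reverse Chernoff bounds of Theodosopoulos [14] and Zhang and Zhou [17, Lemma 1] are nonasymptotic forms of this argument.

We replace these steps by the inequality

$$H(s)^{1+h}\le B^h\,[H(s-h(1-s))+H(s+hs)],$$

whose proof takes two lines. At a stationary point of the limiting exponent, the three Hellinger integrals have the same rate up to $o(h)$. Letting $h\downarrow0$ therefore gives the sharp bound for $B$.

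The limiting case $s=\frac12$, $h=1$ is Le Cam's inequality, and our proof is modelled on its usual proof by Cauchy–Schwarz [15, Lemma 2.3]. That inequality, like the bound of Kazemi, Pensia and Jog [8], involves a squared Hellinger integral and does not in general give the exact rate. The use of Hölder's inequality for converse bounds is also known, in the form of Rényi comparison bounds; see Atar and Merhav [1] and Bruno, Vandenbroucque and Esposito [2]. Two such comparisons with the tilted law would give our inequality up to a constant factor. Our contribution is to observe that the inequality is immediate without tilting and that it suffices for the whole theorem.

Section 2 and the Appendix together give the complete proof of the main theorem, including weights that depend on the sample size. The elementary reduction to pairs follows [10] and [11]. Section 3 treats adaptive classification. Section 4 shows that adaptive selection in an exponential family is possible exactly when the two smallest samples are asymptotically of equal size. No result of [11] is assumed.

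## 2. THE OPTIMAL RATE OF CLASSIFICATION

Let a set $\Theta$ of $N$ elements be divided into classes $\Theta_1,\dots,\Theta_k$, at least two of which are nonempty. Write $\langle\vartheta\rangle$ for the index of the class containing $\vartheta$, and $\vartheta\not\equiv\vartheta'$ if $\langle\vartheta\rangle\ne\langle\vartheta'\rangle$. The $n$th experiment consists of distributions $Q_{n,\vartheta}$ with densities $f_{n,\vartheta}$ with respect to a measure $\mu_n$. A rule $q_n=(q_{n,1},\dots,q_{n,k})$ consists of nonnegative measurable functions with sum one. Its error probability is

$$R(\vartheta,q_n)=\int(1-q_{n,\langle\vartheta\rangle})f_{n,\vartheta}\,d\mu_n .$$

**Assumption 1.** There is a sequence $c_n\to\infty$ such that, whenever $\vartheta\not\equiv\vartheta'$, the limit

$$G(\vartheta,\vartheta',s)=\lim_{n\to\infty}\frac1{c_n}\ln\int f_{n,\vartheta}^{\,s}f_{n,\vartheta'}^{\,1-s}\,d\mu_n$$

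exists and is a finite differentiable function of $s\in(0,1)$.

This follows from Assumptions 1 and 2 of [11], and also from their Assumptions 1 and 3. We require neither equivalence of the distributions nor any property of $G$ outside $(0,1)$.

Let $\pi_n(\vartheta)>0$ be weights with $c_n^{-1}\ln\pi_n(\vartheta)\to a(\vartheta)\in\mathbb R$. Put

$$R_n(q_n)=\max_{\vartheta}\pi_n(\vartheta)R(\vartheta,q_n),$$

$$\rho=\max_{\vartheta\not\equiv\vartheta'}\ \inf_{0<s<1}\,[G(\vartheta,\vartheta',s)+sa(\vartheta)+(1-s)a(\vartheta')].$$

**Theorem 1.** Under Assumption 1, every sequence of rules satisfies

$$\liminf_{n\to\infty}\frac1{c_n}\ln R_n(q_n)\ge\rho .$$

*Proof.* Set $w_\vartheta=\pi_n(\vartheta)f_{n,\vartheta}$ and $B_n^*=\max_{\vartheta\not\equiv\vartheta'}\int\min(w_\vartheta,w_{\vartheta'})\,d\mu_n$. Lemma 2 in the Appendix, applied to each pair, gives

$$\frac1{c_n}\ln B_n^*\to\rho. \tag{1}$$

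If $\vartheta\not\equiv\vartheta'$, then $(1-q_{n,\langle\vartheta\rangle})+(1-q_{n,\langle\vartheta'\rangle})\ge1$. Multiplying by $\min(w_\vartheta,w_{\vartheta'})$ and integrating, we obtain $2R_n(q_n)\ge B_n^*$. □

A *weighted maximum likelihood rule* $q_n^0$ chooses a class containing a maximizer of $\vartheta\mapsto w_\vartheta$. Ties may be resolved in any measurable way, possibly at random.

**Theorem 2.** Under Assumption 1,

$$\lim_{n\to\infty}\frac1{c_n}\ln R_n(q_n^0)=\rho .$$

*Proof.* Wherever $q^0_{n,\langle\vartheta\rangle}<1$, some $\vartheta'\not\equiv\vartheta$ has $w_{\vartheta'}\ge w_\vartheta$. Hence

$$(1-q^0_{n,\langle\vartheta\rangle})\,w_\vartheta\le\sum_{\vartheta':\,\vartheta'\not\equiv\vartheta}\min(w_\vartheta,w_{\vartheta'}).$$

Thus $R_n(q_n^0)\le NB_n^*$. Now use (1) and Theorem 1. □

**Remark.** Take $\pi_n=1$. Then $R_n$ is the maximum risk and $q_n^0$ is the ordinary maximum likelihood rule. The Bayes risk for any fixed positive prior lies between two positive constant multiples of $R_n$. We therefore have Theorems 1 and 2 of [11] in full. For general weights, the weighted sum of the errors lies between $R_n$ and $NR_n$. This gives Theorem 3 of [11] without the steepness condition imposed there.

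## 3. ADAPTATION TO A NUISANCE PARAMETER

Now let the distributions $Q^\alpha_{n,\vartheta}$ depend also on an unknown $\alpha\in\Lambda$. Suppose that Assumption 1 holds, with a common sequence $c_n$, for all pairs $Q^\alpha_{n,\vartheta},Q^\beta_{n,\vartheta'}$ with $\vartheta\not\equiv\vartheta'$. Denote the limits by $G(\alpha,\beta,\vartheta,\vartheta',s)$. For known $\alpha$, the optimal rate of the maximum risk is

$$\rho(\alpha)=\max_{\vartheta\not\equiv\vartheta'}\inf_{0<s<1}G(\alpha,\alpha,\vartheta,\vartheta',s).$$

**Definition 1.** A sequence of rules not depending on $\alpha$ is *adaptive* if $c_n^{-1}\ln\max_\vartheta R(\alpha,\vartheta,q_n)\to\rho(\alpha)$ for each $\alpha\in\Lambda$.

The following is Theorem 4 of [11], again without steepness. The choice of weights is taken from there.

**Theorem 3.** The condition

$$\inf_{0<s<1}[G(\alpha,\beta,\vartheta,\vartheta',s)-s\rho(\alpha)-(1-s)\rho(\beta)]\le0\qquad(\alpha,\beta\in\Lambda,\ \vartheta\not\equiv\vartheta') \tag{2}$$

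is necessary for the existence of an adaptive sequence. If $\Lambda$ is finite and (2) holds, maximum likelihood with weights $e^{-c_n\rho(\alpha)}$ is adaptive.

*Proof.* For finite $\Lambda_0\subseteq\Lambda$, consider the parameter set $\Lambda_0\times\Theta$ with classes $\Lambda_0\times\Theta_i$ and the stated weights. By Theorem 1, no rule improves on any $\rho(\alpha)$. Adaptivity on $\Lambda_0$ is therefore equivalent to $\limsup c_n^{-1}\ln R_n(q_n)\le0$. Theorem 1 with $\Lambda_0=\{\alpha,\beta\}$ gives necessity, and Theorem 2 with $\Lambda_0=\Lambda$ gives sufficiency. □

## 4. SELECTION IN EXPONENTIAL FAMILIES

Let $dP_u=e^{uT-K(u)}\,d\nu$ be a nondegenerate exponential family, where $u$ ranges over the nonempty interior $I$ of the natural parameter interval. Then $K$ is smooth and $K''(u)=\operatorname{Var}_uT>0$. Put

$$D(u,v,s)=sK(u)+(1-s)K(v)-K(su+(1-s)v).$$

This function is nonnegative and concave in $s$, strictly concave if $u\ne v$, and satisfies $D(u,v,s)=D(v,u,1-s)$. For $0<s<1$ we also have

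$$\partial_uD(u,v,s)=s[K'(u)-K'(su+(1-s)v)]\le0\qquad(u\le v). \tag{3}$$

We observe $k\ge2$ independent i.i.d. samples, the $i$th of size $n_i$ from $P_{\xi_i}$. Let $n=\sum n_i$ and $n_i/n\to\gamma_i>0$, and number the populations so that $\gamma_1\le\dots\le\gamma_k$. The vector $\xi$ is an unknown arrangement of a configuration $\eta\in I^k$. The largest entry $y$ of $\eta$ is unique, and $x<y$ denotes the second largest. The class of $\xi$ is the position of $y$.

Direct integration verifies Assumption 1 with $c_n=n$ and

$$G(\xi,\zeta,s)=-\sum_{i=1}^k\gamma_iD(\xi_i,\zeta_i,s). \tag{4}$$

**Proposition 1.** For known $\eta$, the optimal rate of the maximum risk is $-M(\eta)$, where

$$M(\eta)=\sup_{0<s<1}[\gamma_1D(y,x,s)+\gamma_2D(x,y,s)].$$

*Proof.* Take arrangements with $\xi_i=\zeta_j=y$ and $i\ne j$. By symmetry we may assume $i<j$. Keeping only the terms $i$ and $j$ in (4) and using (3), we get

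$$-G(\xi,\zeta,s)\ge\gamma_1D(y,x,s)+\gamma_2D(x,y,s).$$

Equality holds for $\xi=(y,x,\dots)$ and $\zeta=(x,y,\dots)$ with the same remaining entries. Apply Theorems 1 and 2. □

We now regard $\eta$ as the nuisance parameter. Let $\bar T_i$ be the mean of $T$ in sample $i$. The *natural rule* selects a population with the largest $\bar T_i$. The next statement is Theorem 7 of [11]. Its necessity part uses a symmetric form of the local perturbation employed there.

**Theorem 4.** An adaptive sequence of selection rules exists if and only if $\gamma_1=\gamma_2$. When $\gamma_1=\gamma_2$, the natural rule is adaptive.

*Proof.* Put $m=\min_ln_l$ and $\delta=(y-x)/2$. If $\xi_l+t\in I$, convexity of $K$ gives

$$\ln E_\xi e^{mt\bar T_l}=n_l[K(\xi_l+mt/n_l)-K(\xi_l)]\le m[K(\xi_l+t)-K(\xi_l)].$$

Let $\xi_i=y$ and $j\ne i$. Since $K(\xi_j+\delta)-K(\xi_j)\le K(x+\delta)-K(x)$, Markov's inequality yields

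$$Q_{n,\xi}(\bar T_j\ge\bar T_i)\le E_\xi e^{m\delta(\bar T_j-\bar T_i)}\le e^{-2mD(x,y,1/2)}.$$

Summing over $j$ shows that the natural rule has rate at most $-2\gamma_1D(x,y,\frac12)$. If $\gamma_1=\gamma_2$, the function defining $M(\eta)$ is concave and symmetric about $\frac12$. Hence this bound equals $-M(\eta)$, and the natural rule is adaptive.

Conversely, suppose an adaptive sequence exists. Fix $z_0<z$ in $I$, and for small $h>0$ set

$$\xi=(z+\gamma_2h,\ z-\gamma_1h,\ z_0,\dots,z_0),\qquad \zeta=(z-\gamma_2h,\ z+\gamma_1h,\ z_0,\dots,z_0).$$

The best populations are 1 and 2, respectively. Adaptivity and Theorem 1 for the parameter set $\{\xi,\zeta\}$ imply

$$\min(M(\xi),M(\zeta))\le\sup_{0<s<1}[-G(\xi,\zeta,s)]. \tag{5}$$

The error formula for linear interpolation gives $D(u,v,s)=\frac12s(1-s)K''(\tau)(u-v)^2$ for some $\tau$ between $u$ and $v$. In both vectors the two largest entries differ by $(\gamma_1+\gamma_2)h$. Dividing (5) by $K''(z)h^2/8$ and letting $h\downarrow0$, we obtain

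$$(\gamma_1+\gamma_2)^3\le\gamma_1(2\gamma_2)^2+\gamma_2(2\gamma_1)^2=4\gamma_1\gamma_2(\gamma_1+\gamma_2).$$

This means $(\gamma_1-\gamma_2)^2\le0$. □

The exact rate of the natural rule was not needed in this proof. It is given in [11, Theorem 6 and Proposition 2]; see also Glynn and Juneja [5] and, for the Markov bound, Kaufmann, Cappé and Garivier [7]. It too follows from Lemma 2.

**Proposition 2.** Put $L_{ij}=(\gamma_i+\gamma_j)D\big(y,x,\frac{\gamma_i}{\gamma_i+\gamma_j}\big)$. The maximum risk of the natural rule has rate $-\min_{i\ne j}L_{ij}$. For each fixed $\eta$, this rate is optimal if and only if $\gamma_1=\gamma_2$.

*Proof.* Let $\xi_i=y$ and $j\ne i$. Put $\lambda_n=(y-\xi_j)\min(n_i,n_j)$, $\lambda=\lim\lambda_n/n$ and $Z_n=\lambda_n(\bar T_j-\bar T_i)$. For $0\le s\le1$, the sequence $n^{-1}\ln E_\xi e^{sZ_n}$ converges to

$$\varphi(s)=\gamma_j[K(\xi_j+s\lambda/\gamma_j)-K(\xi_j)]+\gamma_i[K(y-s\lambda/\gamma_i)-K(y)].$$

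The unique minimizer is $s_0=\max(\gamma_i,\gamma_j)/(\gamma_i+\gamma_j)<1$, where the two moving arguments of $K$ coincide. Thus

$$\varphi(s_0)=-(\gamma_i+\gamma_j)D\Big(y,\xi_j,\frac{\gamma_i}{\gamma_i+\gamma_j}\Big).$$

We have $Q_{n,\xi}(Z_n\ge0)\le E_\xi e^{s_0Z_n}$. In the other direction, for $\varepsilon>0$,

$$E_\xi\min(e^{Z_n-n\varepsilon},1)\le Q_{n,\xi}(Z_n>0)+e^{-n\varepsilon}E_\xi e^{s_0Z_n}.$$

By Lemma 2 the left side has rate $\min_{0\le s\le1}[\varphi(s)-s\varepsilon]$. This strictly exceeds $\varphi(s_0)-\varepsilon$, the rate of the last term. Hence $\liminf n^{-1}\ln Q_{n,\xi}(Z_n>0)\ge\varphi(s_0)-\varepsilon$. As $\varepsilon$ is arbitrary, both tail probabilities have rate $\varphi(s_0)$.

The error probability lies between $\max_{j\ne i}Q_{n,\xi}(\bar T_j>\bar T_i)$ and $\sum_{j\ne i}Q_{n,\xi}(\bar T_j\ge\bar T_i)$. By (3), the worst case for given $i,j$ is $\xi_j=x$, which proves the formula. If $\gamma_1<\gamma_2$, strict concavity gives

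$$\tfrac12(L_{12}+L_{21})<(\gamma_1+\gamma_2)D(y,x,\tfrac12)\le M(\eta),$$

so the rate is not optimal. Theorem 4 covers the case $\gamma_1=\gamma_2$. □

## APPENDIX

Here we prove the inequality from the Introduction and deduce the limit used in (1). For nonnegative $\mu$-integrable functions $f,g$, write

$$B=\int\min(f,g)\,d\mu,\qquad H(s)=\int f^sg^{1-s}\,d\mu\quad(0<s<1).$$

**Lemma 1.** Let $0<s<1$, and let $h>0$ be so small that $u=s-h(1-s)$ and $v=s+hs$ lie in $(0,1)$. Then

$$H(s)^{1+h}\le B^h\,[H(u)+H(v)]. \tag{6}$$

*Proof.* Comparing exponents gives $(f^sg^{1-s})^{1+h}=f^h\cdot f^ug^{1-u}=g^h\cdot f^vg^{1-v}$. Therefore

$$f^sg^{1-s}\le\min(f,g)^{\frac h{1+h}}\,\big(f^ug^{1-u}+f^vg^{1-v}\big)^{\frac1{1+h}}.$$

Integrate and apply Hölder's inequality. □

**Lemma 2.** Let $B_n,H_n$ correspond to a sequence $(f_n,g_n,\mu_n)$, and let $c_n\to\infty$. Suppose that $\Gamma(s)=\lim c_n^{-1}\ln H_n(s)$ exists and is finite and differentiable on $(0,1)$. Then

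$$\lim_{n\to\infty}\frac1{c_n}\ln B_n=\inf_{0<s<1}\Gamma(s).$$

*Proof.* The upper bound follows from $\min(f_n,g_n)\le f_n^sg_n^{1-s}$. Put $b=\liminf c_n^{-1}\ln B_n$. Taking logarithms in (6), dividing by $hc_n$ and letting $n\to\infty$ gives

$$b\ge\Gamma(s)-\frac{\max\{\Gamma(s+hs),\,\Gamma(s-h(1-s))\}-\Gamma(s)}h .$$

As $h\downarrow0$, this becomes

$$b\ge\Gamma(s)-\max\{s\Gamma'(s),\,-(1-s)\Gamma'(s)\}. \tag{7}$$

If $\Gamma'$ has a zero, (7) at that point proves $b\ge\inf\Gamma$.

Otherwise $\Gamma$, which is convex as a limit of convex functions, is monotone. Interchanging $f_n$ and $g_n$ if necessary, we may assume that it increases. For $s\le\frac12$, (7) then gives $b\ge\inf\Gamma-s\Gamma'(\frac12)$. Let $s\downarrow0$. □

**Remark.** For Theorems 1 and 2 as stated in [11], the last paragraph of the proof is unnecessary. There $\Gamma$ is continuous on $[0,1]$ and vanishes at both ends, so Rolle's theorem supplies a zero of $\Gamma'$.

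Differentiability cannot be omitted. For the two-point distributions $(1-e^{-n},e^{-n})$ and $(e^{-n},1-e^{-n})$ with $c_n=n$, the function $\Gamma(s)=-\min(s,1-s)$ has infimum $-\frac12$, whereas $B_n=2e^{-n}$.

## REFERENCES

[1] R. Atar and N. Merhav: Information-theoretic applications of the logarithmic probability comparison bound. arXiv:1412.6769 (2014).

[2] R. Bruno, A. Vandenbroucque and A. R. Esposito: A finite-sample strong converse for binary hypothesis testing via (reverse) Rényi divergence. arXiv:2601.09550 (2026).

[3] H. Chernoff: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Statist. *23* (1952), 493–507.

[4] A. Dembo and O. Zeitouni: Large Deviations Techniques and Applications. Second edition. Springer, New York 1998.

[5] P. Glynn and S. Juneja: A large deviations perspective on ordinal optimization. In: Proc. 2004 Winter Simulation Conference, pp. 577–585.

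[6] F. Hiai, M. Mosonyi and T. Ogawa: Error exponents in hypothesis testing for correlated states on a spin chain. arXiv:0707.2020 (2007).

[7] E. Kaufmann, O. Cappé and A. Garivier: On the complexity of best arm identification in multi-armed bandit models. arXiv:1407.4443 (2014).

[8] H. Kazemi, A. Pensia and V. Jog: The sample complexity of distributed simple binary hypothesis testing under information constraints. arXiv:2506.13686 (2025).

[9] O. Krafft and D. Plachky: Bounds for the power of likelihood ratio tests and their asymptotic properties. Ann. Math. Statist. *41* (1970), no. 5.

[10] O. Krafft and M. L. Puri: The asymptotic behaviour of the minimax risk for multiple decision problems. Sankhyā *36* (1974), 1–12.

[11] F. Liese and K. J. Miescke: Exponential rates for the error probabilities in selection procedures. Kybernetika *35* (1999), 309–332.

[12] A. L. Rukhin: Adaptive classification procedures. J. Amer. Statist. Assoc. *79* (1984), 415–422.

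[13] A. L. Rukhin and I. Vajda: Adaptive decision making for stochastic processes. J. Statist. Plann. Inference *45* (1995), 313–329.

[14] T. Theodosopoulos: A reversion of the Chernoff bound. arXiv:math/0501360 (2005).

[15] A. B. Tsybakov: Introduction to Nonparametric Estimation. Springer, New York 2009.

[16] I. Vajda: Theory of Statistical Inference and Information. Kluwer, Dordrecht 1989.

[17] A. R. Zhang and Y. Zhou: On the non-asymptotic and sharp lower tail bounds of random variables. arXiv:1810.09006 (2018).
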